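# SEQUENTIAL MINIMIZATION AND A SHARP SMOOTHNESS THRESHOLD FOR ELLIPTIC QUASI-VARIATIONAL INEQUALITIES WITH DEGENERATE GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic quasi-variational inequalities (QVIs) with the constraint $|\nabla u|\le\Phi(u)$ on a bounded domain of $\mathbb R^l$, $l\ge2$, are studied. Hintermüller and Rautenberg approximated their solutions by variational inequalities, assuming $\Phi\ge\nu>0$ and a hypothesis on the cluster points of the iterates. Here that hypothesis is removed by adding a finite dimensional mixing step, and the lower bound is replaced by a density property called stability. Under compactness and continuity assumptions on the data, the iterates are relatively compact and each cluster point solves the QVI. A theorem of Morse–Sard type verifies stability for bounds that vanish. On Lipschitz domains it gives existence and convergence for $\Phi(u)=(\Theta(u)+h(\cdot,u))^+$, where $h\in C^{l-1}$ is bounded above and $\Theta$ is completely continuous into $L^\infty$ with values in $W^{l-1,q}_{\rm loc}$, $q>l/(l-1)$. The order $l-1$ is sharp: for each $s<l-1$ there is $g\in C^s$ such that the $p$-Laplace QVI with unit load and $\Phi(u)=(g-u)^+$ has no solution.

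**Key words.** quasi-variational inequality, degenerate gradient constraints, sequential minimization, Morse–Sard theorem

**AMS subject classifications.** 47J20, 49J40, 58K05, 65K15

## 1. Introduction

Quasi-variational inequalities (QVIs) with gradient constraints describe critical states in superconductivity, elastoplasticity, and granular media; see [8, 13]. The admissible slope depends on the state, and it may drop to zero. For instance, the critical current of a superconductor vanishes above the critical temperature.

For bounds $\Phi(u)\ge\nu>0$, elliptic existence results go back to Kunze and Rodrigues [8]. In [5, Theorem 4.5], Hintermüller and Rautenberg solve a sequence of variational inequalities (VIs) with perturbed data, freezing the bound at the previous iterate. They find a solution in the closed convex hull of the cluster points of this sequence. Besides $\nu>0$, they need a hypothesis on these cluster points, called A1, which they verify by contraction for special $\Phi$ and small loads. Later contraction results are surveyed in [13]. The augmented Lagrangian method of [6] needs no contraction, but its subproblems retain the dependence of the bound on the unknown.

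Bounds that may vanish were considered by Azevedo and Santos [1]; see also [11, section 2]. With reference to [1], it is stated in [13, Theorem 4] that on a $C^2$ domain the solution of the $p$-Laplace VI depends continuously on any nonnegative continuous bound. This would make $\nu>0$ superfluous for such bounds. We show that the statement, as given in [13], fails in every dimension $l\ge2$, and that the QVI may have no solution.

In this paper we improve [5, Theorem 4.5] in two ways.

- **Hypothesis A1 is removed** (Theorem 4.1). The bound is frozen at a suitable convex combination of earlier iterates. Each step still solves one VI, and *every* cluster point is a solution. The compactness assumption is that of [5], required along every subsequence. For the unmodified iteration, A1 cannot be dropped (Proposition 5.2).
- **The condition $\nu>0$ is replaced by stability of the bound.** On Lipschitz domains this covers positive parts of local and nonlocal expressions with $l-1$ derivatives, with no condition on their zero sets (Corollary 4.2). With any lower order of smoothness, existence can fail (Theorem 5.1).

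Several ideas are borrowed. The mixing step is the imitation game step of McLennan and Tourky [10], to which we add weights that eliminate old, inexact data. The counterexample adapts Whitney's construction [16]. The Morse–Sard property for subsolutions of degenerate eikonal equations with smooth, state-independent data is known in weak KAM theory from Sorrentino [14] and Fathi, Figalli, and Rifford [4], with counterexamples by Mather [9]. Our Theorem 3.4 allows Sobolev data and a right-hand side that contains the unknown, which is only Lipschitz. Its proof combines Yomdin's polynomial approximation method [17], used for Sobolev functions in [2], with an iteration that handles the unknown.

Section 2 fixes the setting. Section 3 treats stable bounds, section 4 contains the algorithm and the main result, and section 5 gives the counterexamples. Open problems are listed in section 6, and the Whitney-type construction is carried out in Appendix A.

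**Notation.** We write $|\cdot|_X$ for the norm of $X$, $\rightharpoonup$ for weak convergence, and $t^+=\max(t,0)$. For noninteger $s>0$, $C^s$ is the Hölder class $C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^l$, $l\ge2$, be a bounded domain and $W=W_0^{1,p}(\Omega)$, $1<p<\infty$, with $|v|_W=|\nabla v|_{L^p}$. The pairing of $W'$ and $W$ is $(\cdot,\cdot)$, and $\bar B_R$ is the closed ball of radius $R$ about $0$ in $W$. For $\varphi\in L^\infty_+(\Omega)$, the cone of nonnegative bounded functions, set
$$K(\varphi)=\{v\in W:|\nabla v|\le\varphi\text{ a.e. in }\Omega\}.$$
Elements of $K(\varphi)$ are extended by zero and identified with their Lipschitz representatives on $\mathbb R^l$. For a constant $\Lambda$, the set $K(\Lambda)$ is compact in $C(\overline\Omega)$. For sequences in it, uniform convergence, convergence in $L^2$, and weak convergence in $W$ are equivalent. If $\Omega=\operatorname{int}\overline\Omega$, as holds for Lipschitz domains, the elements of $K(\varphi)$ vanish at every point of $\partial\Omega$.

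Given $A:W\to W'$, $f\in W'$, a closed convex set $C\subset W$, and $\Phi:C\to L^\infty_+(\Omega)$, the problem is
$$\text{find }u\in C\cap K(\Phi(u)):\quad(A(u)-f,v-u)\ge0\quad\forall v\in K(\Phi(u)).\tag{QVI}$$
Operators are subject to the following hypotheses.

**H1.** $A$ is hemicontinuous, and $(A(u),u)\ge c|u|_W^r$ for some $c>0$, $r>1$ and all $u\in W$.

**H2.** $A$ is bounded on bounded sets.

**H3.** For all $\varrho,\epsilon>0$ there is $m>0$ such that $(A(u)-A(v),u-v)\ge m$ whenever $u,v\in\bar B_\varrho$ and $|u-v|_W\ge\epsilon$.

*Example.* The operators of [5, Theorem 4.5] satisfy H1–H3. So does the $p$-Laplacian, $(A(u),v)=\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v$, for every $1<p<\infty$.

Under H1–H3, the VI
$$u\in K(\varphi):\quad(A(u)-f,v-u)\ge0\quad\forall v\in K(\varphi)$$
has a unique solution $S(A,f,\varphi)$; see [7, Chapter III]. For the $p$-Laplacian it is the minimizer of $J(v)=\frac1p|v|_W^p-(f,v)$ over $K(\varphi)$. Perturbed data are assumed to satisfy:

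**(D)** $A$ and all $A_n$ fulfill H1–H3 with common constants and bounds, $A_n(v)\to A(v)$ in $W'$ for each $v\in W$, and $f_n\to f$ in $W'$.

In [5], the convergence of $A_n$ is required to be uniform on bounded sets.

## 3. Stable bounds

**Definition 3.1.** A bound $\varphi\in L^\infty_+(\Omega)$ is *stable* if $\bigcup_{\epsilon>0}K((\varphi-\epsilon)^+)$ is dense in $K(\varphi)$ in the norm of $W$.

Every $\varphi\ge\nu>0$ is stable, since $(1-\epsilon/\nu)K(\varphi)\subset K(\varphi-\epsilon)$ for $\epsilon<\nu$. The next lemma is a variant of Mosco's stability theorem [12].

**Lemma 3.2.** *Assume* (D). *If $\varphi_n\in L^\infty_+(\Omega)$ converges in $L^\infty$ to a stable bound $\varphi$, then $S(A_n,f_n,\varphi_n)\to S(A,f,\varphi)$ in $W$.*

*Proof.* Call these solutions $u_n$ and $u$. For each $\epsilon>0$ and all large $n$,
$$K((\varphi-\epsilon)^+)\subset K(\varphi_n)\subset K(\varphi+\epsilon).$$
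Hence there are $v_n\in K(\varphi_n)$ with $v_n\to u$. Also, any subsequence of $\{u_n\}$ has a further subsequence with $u_n\rightharpoonup\bar u\in K(\varphi)$. Testing the VI for $u_n$ with $v_n$ gives
$$(A_n(u_n)-A_n(u),u_n-u)\le(A_n(u_n)-f_n,v_n-u)+(f_n-A_n(u),u_n-u).$$
Along the subsequence, the right-hand side tends to $(f-A(u),\bar u-u)\le0$. By H3, $u_n\to u$. ∎

Every unstable bound gives rise to an unsolvable QVI.

**Proposition 3.3.** *Let $A$ satisfy* H1–H3, *and let $\varphi\in L^\infty_+(\Omega)$ be unstable. There are $f\in W'$ and a continuous affine $\ell:W\to\mathbb R$ such that* (QVI) *with $C=W$ and $\Phi(u)=(\varphi+\ell(u))^+$ has no solution.*

*Proof.* The closure $K_-$ of $\bigcup_\epsilon K((\varphi-\epsilon)^+)$ is convex and misses some $v\in K(\varphi)$. Choose $\ell$ with $\ell(v)<0$ and $\ell>0$ on $K_-$, and put $f=A(v)$. Suppose $u$ is a solution. If $\ell(u)<0$, then $u\in K_-$, which is impossible. If $\ell(u)\ge0$, then $v$ is an admissible test function, and H3 gives $u=v$, which is also impossible. ∎

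### 3.1. A theorem of Morse–Sard type

We use two known facts about an open ball $B\subset\mathbb R^l$ of radius $\varrho$.

**(F1)** There is $N=N(l)$ such that, for every polynomial $P$ of degree at most $l-1$ and every $\tau>0$, the set $\{x\in B:|P(x)|<\tau\}$ has at most $N$ components. Any two points of a component are joined in it by a curve of length at most $N\varrho$. See [17, Chapter 4].

**(F2)** If $l/(l-1)<q<\infty$, each $g\in W^{l-1,q}(B)$ is continuous, and there is a polynomial $P$ of degree at most $l-2$ with
$$\sup_B|g-P|\le c_0\,\varrho^{l-1-l/q}|D^{l-1}g|_{L^q(B)},\qquad c_0=c_0(l,q).$$
This is the scaled Sobolev–Poincaré inequality; see [3, Chapter 4].

**Theorem 3.4.** *Let $g\in W^{l-1,q}_{\rm loc}(\Omega)$ with $q>l/(l-1)$, let $h\in C^{l-1}(\Omega\times\mathbb R)$, and let $u,v$ be locally Lipschitz on $\Omega$. Put $\psi(x)=g(x)+h(x,u(x))$. If*
$$|\nabla u|\le|\psi|\quad\text{and}\quad|\nabla v|\le|\psi|\quad\text{a.e. in }\Omega,$$
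*then $v(\{\psi=0\})$ is a null subset of $\mathbb R$.*

*Proof.* We may assume $q<\infty$. Since $\psi$ is continuous, $u$ and $v$ change along any rectifiable curve $\gamma\subset\Omega$ by at most $\operatorname{length}(\gamma)\max_\gamma|\psi|$.

It suffices to prove $|v(E)|=0$ for a compact set $E\subset\{\psi=0\}$. Fix an open set $\Omega'$ with $E\subset\Omega'\Subset\Omega$. Let $M=\sup_{\Omega'}|u|$, and let $L\ge1$ bound $|\partial_yh(x,y)|$ on $\Omega'\times[-M,M]$.

*Step 1: Polynomial approximation.* Fix $\epsilon>0$. Near $\overline{\Omega'}$ write $g=g_1+g_2$, with $g_1$ smooth and $|D^{l-1}g_2|_{L^q(\Omega')}\le\epsilon$.

Cover $E$ by the open balls $B$ of radius $\varrho$ centered at a maximal $\varrho$-separated subset of $E$. We take $\varrho$ so small that these balls lie in $\Omega'$ and $NL\varrho\le1/8$. There are at most $c_1\varrho^{-l}$ of them, with $c_1=c_1(l,\Omega)$, and their overlap is bounded in terms of $l$.

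Apply Taylor's formula to $g_1+h(\cdot,y)$ and (F2) to $g_2$. For each $B$ and $|y|\le M$, this gives a polynomial $P_y$ of degree at most $l-1$ with
$$\sup_B|g+h(\cdot,y)-P_y|<t_B:=\eta(\varrho)\varrho^{l-1}+c_0\varrho^{l-1-l/q}|D^{l-1}g_2|_{L^q(B)}.\tag{3.1}$$
Here $\eta(\varrho)>0$ does not depend on $B$ or $y$, and $\eta(\varrho)\to0$ as $\varrho\to0$ for fixed $\epsilon$.

*Step 2: Improvement of oscillation.* Let $F\subset E\cap B$ be nonempty with $\operatorname{osc}_Fu\le\sigma$. We claim that $F$ splits into at most $N$ sets, on each of which both $u$ and $v$ oscillate by at most $4N\varrho(L\sigma+t_B)$.

Choose $y\in u(F)$, and put $\tau=L\sigma+t_B$ and $U=\{x\in B:|P_y(x)|<\tau\}$. By (3.1),
$$|\psi-P_y|<t_B+L|u-y|\quad\text{on }B.$$
Since $\psi=0$ on $F$, it follows that $F\subset U$. It also follows that $|\psi|\le2\tau+L|u-y|$ on $U$.

Split $F$ according to the components of $U$. By (F1), two points of one piece are joined by a curve $\gamma\subset U$ of length at most $N\varrho$. The number $m=\max_\gamma|u-y|$ satisfies $m\le\sigma+N\varrho(2\tau+Lm)$. Therefore
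$$Lm\le\tau+\tfrac18(2\tau+Lm),$$
so $Lm\le2\tau$. Thus $|\psi|\le4\tau$ on $\gamma$, which proves the claim.

*Step 3: Iteration and summation.* Set $\sigma_0=2M$ and $\sigma_{j+1}=4N\varrho(L\sigma_j+t_B)$. Since $4NL\varrho\le1/2$,
$$\sigma_j\le2M(4NL\varrho)^j+8N\varrho t_B.$$
After $l+1$ applications of Step 2, $E\cap B$ is split into at most $N^{l+1}$ sets on which $v$ oscillates by at most $\sigma_{l+1}$. Summing over the balls and using Hölder's inequality, we get
$$|v(E)|\le c_2\sum_B\Big(\varrho^{l+1}+\eta(\varrho)\varrho^l+\varrho^{l(1-1/q)}|D^{l-1}g_2|_{L^q(B)}\Big)\le c_3\big(\varrho+\eta(\varrho)+\epsilon\big).$$
The constants $c_2,c_3$ do not depend on $\varrho$ or $\epsilon$. Let $\varrho\to0$ and then $\epsilon\to0$. ∎

**Corollary 3.5.** *Let $\Omega=\operatorname{int}\overline\Omega$, let $g,h$ be as in Theorem 3.4, and let $a$ be measurable with $0<a_0\le a\le a_1<\infty$. Suppose that*
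$$\varphi=a\,(g+h(\cdot,u))^+\in L^\infty(\Omega)\quad\text{and}\quad u\in K(\varphi).$$
*Then $\varphi$ is stable. In particular (take $h=0$ and $u=0$), $g^+$ is stable whenever it is bounded.*

*Proof.* Let $\psi=g+h(\cdot,u)$, $U=\{x\in\Omega:\psi(x)>0\}$, and $v\in K(\varphi)$.

*Step 1: The compact set $Y=v(\overline\Omega\setminus U)$ is null.* We have $v=0$ on $\partial\Omega$. On the open set $\{\psi<0\}$, $v$ is locally constant and so takes countably many values. Finally, $v(\{\psi=0\})$ is null by Theorem 3.4 applied to $a_1g$ and $a_1h$.

*Step 2: Approximation of $v$.* For $0<\delta<1$, the open $\delta$-neighborhood $Y_\delta$ of $Y$ is a finite union of intervals. Put $\zeta_\delta(t)=\int_0^t\mathbf 1_{\mathbb R\setminus Y_\delta}$ and $v_\delta=(1-\delta)\zeta_\delta(v)\in W$. Then
$$\nabla v_\delta=(1-\delta)\mathbf 1_{\{v\notin Y_\delta\}}\nabla v\quad\text{a.e.}$$
The set $\{x\in\overline\Omega:v(x)\notin Y_\delta\}$ is a compact subset of $U$, so $\varphi\ge m_\delta>0$ on it. Hence $v_\delta\in K((\varphi-\delta m_\delta)^+)$.

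By the coarea formula, $\nabla v=0$ a.e. on $v^{-1}(Y)$. Dominated convergence now gives $v_\delta\to v$ in $W$ as $\delta\to0$. ∎

## 4. Fixed-point-type iteration

Let $\Phi,\Phi_n:C\to L^\infty_+(\Omega)$, and let $\Delta_n$ be the unit simplex of $\mathbb R^n$.

**Algorithm 1.**

*Data:* $\vartheta\in(0,1)$ and weights $\omega_n>0$ with $\omega_n\to0$.

1. **Initialization.** Choose $z_1\in C\cap L^2(\Omega)$ and set $n=1$.
2. **Subproblem.** Compute $u_n=S(A_n,f_n,\Phi_n(z_n))$ and $e_n=|u_n-z_n|_W$.
3. **Plain step.** If $e_n\le\vartheta e_i$ for all $i<n$, set $z_{n+1}=u_n$.
4. **Mixing step.** Otherwise set $z_{n+1}=\sum_{i\le n}\theta_iu_i$, where $\theta\in\Delta_n$ satisfies
$$\theta_i>0\ \Longrightarrow\ |z_{n+1}-z_i|_{L^2}^2+\omega_i=\min_{j\le n}\big(|z_{n+1}-z_j|_{L^2}^2+\omega_j\big).\tag{4.1}$$
5. Increase $n$ by one and return to 2.

The mixing step can always be performed. Define the matrix $M_{jk}=|z_j|_{L^2}^2-2\int_\Omega z_ju_k+\omega_j$. Then
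$$|z_{n+1}-z_j|_{L^2}^2+\omega_j=|z_{n+1}|_{L^2}^2+(M\theta)_j.$$
So (4.1) is the affine VI $M\theta\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Delta_n$, which is solvable by Brouwer's theorem. A solution can be computed by finitely many pivoting steps [10].

If the data are exact and $S(A,f,\Phi(\cdot))$ is a contraction with constant at most $\vartheta$, every step is plain. In that case Algorithm 1 is the iteration of [5].

We can now state the main result.

**Theorem 4.1.** *Assume* (D), *and put $R=\sup_n(|f_n|_{W'}/c)^{1/(r-1)}$. Suppose that $\bar B_R\cap K(\Phi_n(z))\subset C$ for all $n$ and all $z\in C$, as holds if $\bar B_R\subset C$. Assume one of the following conditions, in which $\{y_n\}$ is any sequence in $C$.*

**(I)** *If $y_n\to y$ in $W$, then $\Phi_n(y_n)\to\Phi(y)$ in $L^\infty$. If $\{y_n\}$ is bounded, then every subsequence of $\{\Phi_n(y_n)\}$ has a further subsequence converging in $L^\infty$ to a stable bound.*

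**(II)** *If $y_n\rightharpoonup y$ in $W$, then $\Phi_n(y_n)\to\Phi(y)$ in $L^\infty$. Moreover, $\Phi(y)$ is stable for each $y\in C$ with $y\in K(\Phi(y))$.*

*Then the solution set $\mathcal S$ of* (QVI) *is nonempty. Every sequence $\{u_n\}$ generated by Algorithm 1 is relatively compact in $W$, all its cluster points lie in $\mathcal S$, and*
$$\operatorname{dist}_W(u_n,\mathcal S)\to0,\qquad|u_n-z_n|_W\to0.$$
*If the solution is unique, the whole sequence converges to it in $W$.*

*Proof.* Write $\varphi_n=\Phi_n(z_n)$. Let $I_n=\{n\}$ if step $n$ is plain, and $I_n=\{i:\theta_i>0\}$ otherwise.

The convergence assumptions in (I) and (II) also hold along subsequences: fill the missing indices with the limit $y$. They therefore hold along any sequence of indices tending to infinity.

*Step 1: Compactness.* Testing the subproblem with $0$ gives $|u_n|_W\le R$. By induction, $u_n$ and $z_{n+1}$ lie in $C\cap\bar B_R$, so the algorithm is well defined.

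Every subsequence of $\{\varphi_n\}$ has a convergent subsequence. In case (II) this follows from the reflexivity of $W$. Hence $\Lambda=\sup_n|\varphi_n|_{L^\infty}$ is finite. The closed convex hull $X$ of $\{u_n\}$ in $W$ is a weakly closed subset of $C\cap K(\Lambda)$, so it is compact in $L^2$. It contains $z_n$ for $n\ge2$. We claim that
$$i_k\to\infty\ \text{ and }\ z_{i_k}\to z\text{ in }L^2\quad\Longrightarrow\quad\varphi_{i_k}\to\Phi(z)\text{ in }L^\infty.\tag{4.2}$$

In case (II), this holds because $z_{i_k}\rightharpoonup z$ in $W$. In case (I), Lemma 3.2 shows that $\{u_n\}$ is relatively compact in $W$. By Mazur's theorem, $X$ is then compact in $W$. Thus $z_{i_k}\to z$ in $W$, and (4.2) follows.

*Step 2: The indices in $I_n$ are large, and their points are close to $z_{n+1}$.* We show that
$$\min I_n\to\infty,\qquad\max_{i\in I_n}|z_{n+1}-z_i|_{L^2}\to0.\tag{4.3}$$

If there are infinitely many plain steps, then $e_n\to0$ along them, since each reduces the residual of the preceding one by the factor $\vartheta$. As $u_n-z_n\in K(2\Lambda)$ for $n\ge2$, this gives (4.3) along the plain steps.

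For every $n$, let $d_n$ denote the minimum on the right of (4.1). We claim that $d_n\to0$. Otherwise there are $\epsilon>0$ and infinitely many $n$ with $d_n\ge2\epsilon$ and $\omega_{n+1}\le\epsilon$. For two such indices $m<n$, the choice $j=m+1$ gives $|z_{n+1}-z_{m+1}|_{L^2}^2\ge\epsilon$. This contradicts the compactness of $X$.

In a mixing step, each $i\in I_n$ satisfies $|z_{n+1}-z_i|_{L^2}^2\le d_n$ and $0<\omega_i\le d_n$. This gives (4.3) along the mixing steps.

*Step 3: Limits are feasible and their bounds are stable.* Every subsequence of $\mathbb N$ contains a subsequence $\{n_k\}$ along which $z_{n_k+1}$ converges in $L^2$ to some $z\in X$. By (4.3), we may apply (4.2) to any choice of $i_k\in I_{n_k}$. Hence
$$\epsilon_k:=\max_{i\in I_{n_k}}|\varphi_i-\Phi(z)|_{L^\infty}\to0.$$
By convexity, $z_{n_k+1}\in K(\Phi(z)+\epsilon_k)$, and so $z\in K(\Phi(z))$. Thus $\Phi(z)$ is stable in case (II). In case (I), it is stable as the limit of a subsequence of $\{\varphi_n\}$.

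*Step 4: Limits are solutions.* Let $u^*=S(A,f,\Phi(z))$. By Step 3 and Lemma 3.2,
$$\max_{i\in I_{n_k}}|u_i-u^*|_W\to0.$$
Taking convex combinations gives $z_{n_k+1}\to u^*$ in $W$. Hence $z=u^*$, that is, $z\in\mathcal S$. Finally, (4.2) with $i_k=n_k+1$ and Lemma 3.2 give $u_{n_k+1}\to z$ in $W$.

So every subsequence of $\{(u_n,z_n)\}$ has a further subsequence converging in $W\times W$ to a pair $(z,z)$ with $z\in\mathcal S$. All assertions follow. ∎

*Remark.* If $\Phi_n\ge\nu>0$, stability is automatic. Condition (I) is then [5, Definition 4.2] with its compactness condition required along every subsequence, a variant discussed there after that definition. For $\Phi_n=\Phi$ it says exactly that $\Phi$ is continuous and compact.

The proof uses (I) only through the bounds $\varphi_n$ that actually occur. Hence, under the literal hypotheses of [5, Theorem 4.5] without A1, the conclusions hold if step $n$ uses a map $\Phi_k$ with $|\Phi_k(z_n)-\Phi(z_n)|_{L^\infty}\le1/n$. Such a $k$ always exists.

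Condition (II) asks for stability only at feasible points, which is what Corollary 3.5 provides.

**Corollary 4.2.** *Let $\Omega=\operatorname{int}\overline\Omega$, let $A$ satisfy* H1–H3, *let $f\in W'$, and let*
$$\Phi(u)=a(\cdot,u)\,\big(\Theta(u)+h(\cdot,u)\big)^+,$$
*where*

(i) *$a\in C(\overline\Omega\times\mathbb R)$ is positive and bounded;*

(ii) *$h\in C^{l-1}(\mathbb R^l\times\mathbb R)$ is bounded above;*

(iii) *$\Theta:W\to L^\infty(\Omega)$ maps weakly convergent sequences to convergent ones, and its values lie in $W^{l-1,q}_{\rm loc}(\Omega)$ for some $q>l/(l-1)$.*

*Put $R=(|f|_{W'}/c)^{1/(r-1)}$, $\Lambda=(\sup a)(\sup_{\bar B_R}|\Theta|_{L^\infty}+\sup h^+)$, and $C=\bar B_R\cap K(\Lambda)$. Then* (QVI) *has a solution, and the conclusions of Theorem 4.1 hold for Algorithm 1 with exact data.*

*Proof.* By (iii) and reflexivity, $\Lambda$ is finite. Since $\Phi\le\Lambda$ on $C$, the condition on $C$ in Theorem 4.1 holds. Weakly convergent sequences in $C$ converge uniformly, which gives the first part of (II). Corollary 3.5 with $g=\Theta(y)$ gives the second. ∎

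For $l=2,3$, values of $\Theta$ in $H^2_{\rm loc}(\Omega)$ suffice. This is the natural regularity when $\Theta(u)$ is the difference between a critical temperature and the solution of a stationary heat equation.

## 5. Counterexamples

### 5.1. Nonexistence below the threshold

Corollary 4.2 allows values of $\Theta$ in $C^{l-2,1}$. No lower Hölder class is sufficient, for either local or nonlocal bounds.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^l$, $l\ge2$, be any bounded domain, let $A$ be the $p$-Laplacian with $1<p<\infty$, and let $f=1$. For each noninteger $s\in(0,l-1)$ there are $g_1,g_2\in C^s(\mathbb R^l)$ such that no $u\in W$ solves* (QVI) *for either of the following bounds:*

(a) *$\Phi(u)=(g_1+h(u))^+$, where $h$ is any continuous function with $h(y)=-y$ for $y\ge0$;*

(b) *$\Phi(u)=\big(g_2-\int_\Omega u\big)^+$.*

*Proof. Step 1: The data.* Take $B^*$, $Z$, $b$, and $w$ from Lemma A.1, and let $d=\operatorname{dist}(\cdot,Z)$.

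By [15, Chapter VI, Theorem 2], there is a function $\rho$, smooth off $Z$, that is comparable to $d$ and satisfies $|D^\alpha\rho|\le c_\alpha d^{1-|\alpha|}$. The constants do not depend on $Z$. A multiple $\varphi$ of $\rho^s$, set to zero on $Z$, therefore satisfies
$$d^s\le\varphi\le\kappa d^s,\qquad|D^\alpha\varphi|\le c'_\alpha d^{s-|\alpha|}\ \text{ off }Z,\qquad\kappa=\kappa(l,s).$$

These bounds give $\varphi\in C^s(\mathbb R^l)$. Indeed, the derivatives of order at most $\lfloor s\rfloor$ extend by zero to $Z$. The Hölder estimate between $x$ and $x'$ follows from the bound of order $\lfloor s\rfloor+1$ if $2|x-x'|\le\max(d(x),d(x'))$, and from that of order $\lfloor s\rfloor$ otherwise.

After a translation and a dilation, we may assume $B^*\Subset\Omega$ and $d\le1/(2\kappa)$. After multiplying $w$ by a positive constant, we have $w\in K(\varphi/2)$ and $w(b)>0$. The functions in $K(\varphi)$ are uniformly Lipschitz, so there is $\delta>0$ such that
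$$\int_\Omega\max(v,w)\ge\int_\Omega v+2\delta\quad\text{for all }v\in K(\varphi)\text{ with }v(b)=0.\tag{5.1}$$

Choose $\mu>0$ with $\mu^{p-1}\int_\Omega\varphi^p<p\delta$. Suppose that $\mu v$ minimizes $J$ over a set containing $\mu\bar v$, where $\bar v\in K(\varphi)$. Then $-\mu\int v\le J(\mu v)\le J(\mu\bar v)<\mu\delta-\mu\int\bar v$, that is,
$$\int_\Omega v>\int_\Omega\bar v-\delta.\tag{5.2}$$

*Step 2: Proof of* (a). Let $g_1=\mu\varphi$, and suppose that $u$ is a solution. It minimizes $J$ over $K(\Phi(u))$, and this set contains $|u|$. Hence $u\ge0$, so $\Phi(u)=(g_1-u)^+$ and $v=u/\mu\in K(\varphi)$.

For $y>0$, the set $\{x\in Z:u(x)=y\}$ is closed. Near each of its points we have $g_1<u$, so $u$ is constant there. The set is therefore also open in $Z$. Since $Z$ is connected and contains points outside $\overline\Omega$, the set is empty. Thus $u=0$ on $Z$.

Integrating along a shortest segment to $Z$ gives
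$$u\le\mu\kappa d^{1+s}\le\mu\varphi/2.$$
Hence $\Phi(u)\ge\mu\varphi/2$, so $\mu w$ and $\mu\max(v,w)$ belong to $K(\Phi(u))$. Now (5.2) with $\bar v=\max(v,w)$ contradicts (5.1).

*Step 3: Proof of* (b). Let $V=\max_{v\in K(\varphi)}\int_\Omega v$ and $u_t=S(A,1,(\mu\varphi+t)^+)$ for $t\in\mathbb R$.

For $t\ge0$, apply (5.2) with a maximizer $\bar v$. For $t<0$, the function $u_t$ is locally constant near the connected set $Z$. Then $u_t(b)=0$, and (5.1) applies to $u_t/\mu$. We obtain
$$\int_\Omega u_t>\mu(V-\delta)\quad(t\ge0),\qquad\int_\Omega u_t\le\mu(V-2\delta)\quad(t<0).\tag{5.3}$$

Let $g_2=\mu\varphi+\mu(V-\delta)$. A solution would equal $u_t$ with $t=\mu(V-\delta)-\int_\Omega u_t$. By (5.3), neither $t\ge0$ nor $t<0$ is possible. ∎

*Remark.* The continuous bounds $(\mu\varphi-1/n)^+$ converge uniformly to $\mu\varphi$, but $u_{-1/n}\not\to u_0$ by (5.3). So [13, Theorem 4] needs a further hypothesis, even on a ball. By Lemma 3.2 and Corollary 3.5, it suffices that the limiting bound lie in $W^{l-1,q}_{\rm loc}(\Omega)$ with $q>l/(l-1)$.

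### 5.2. Limits on convergence

The next result explains why the iteration was modified and why Theorem 4.1 asserts convergence to the set $\mathcal S$.

**Proposition 5.2.** *Let $\Omega$ be the unit ball, $p=2$, $A=-\Delta$, $f=l$, and $C=W$.*

(a) *There is a completely continuous $\Phi\ge1/4$ for which* (QVI) *has exactly one solution, and an initial point for which this solution is not in the closed convex hull of the cluster points of $u_n=S(A,f,\Phi(u_{n-1}))$.*

(b) *No deterministic method whose $n$th iterate depends only on $\Phi_1,\dots,\Phi_n$ converges to a solution for all sequences $\Phi_n\ge1/4$ satisfying* (I).

*Proof.* Up to a constant, $J(v)=\frac12\int_\Omega|\nabla v+x|^2$. For a constant bound $\sigma\in[\frac14,\frac34]$, pointwise projection gives
$$S(A,f,\sigma)=y_\sigma,\qquad y_\sigma(x)=\int_{|x|}^1\min(t,\sigma)\,dt.$$
The integral of $y_\sigma$ is continuous and strictly increasing in $\sigma$. Hence there is $\Sigma:W\to[\frac14,\frac34]$, a continuous function of $\int_\Omega u$, with $\Sigma(y_\sigma)=\sigma$.

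(a) For $\Phi=1-\Sigma$ the only solution is $y_{1/2}$. Starting from $y_{1/4}$, the iterates alternate between $y_{3/4}$ and $y_{1/4}$. If $y_{1/2}=\theta y_{3/4}+(1-\theta)y_{1/4}$, comparing gradients on $\frac14<|x|<\frac12$ forces $\theta=1$, which is impossible.

(b) Let $\Phi^t=\min(\frac34,\max(\frac14,\Sigma+t))$. The only solution is $y_{3/4}$ for $t>0$ and $y_{1/4}$ for $t<0$. Any sequence $\Phi^{t_n}$ with $\{t_n\}$ convergent satisfies (I).

Suppose such a method exists. In phase $k=1,2,\dots$, supply it with $\Phi^{(-1)^k/k}$ until a new iterate is within $1/k$ of the corresponding solution. Each phase ends, since otherwise the method would fail on an eventually constant sequence. The resulting data have $t_n\to0$, yet the iterates cluster at both $y_{1/4}$ and $y_{3/4}$. ∎

## 6. Discussion and open problems

Theorem 4.1 gives no rate of convergence. The size of the mixing problem grows with $n$, and we have not tested the method numerically. It would be useful to know when old iterates can be discarded.

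The threshold $l-1$ is exact on the Hölder scale. On the Sobolev scale, our proof uses $q>l/(l-1)$ through (F2). In view of [2], one may ask whether Corollary 3.5 holds for continuous $g\in W^{l-1,1}_{\rm loc}(\Omega)$.

The approximation in Corollary 3.5 relies on composition with scalar functions. It therefore does not extend directly to constraints on the curl or the symmetric gradient.

## Appendix A. A Whitney-type function

The following is a self-similar version of the construction in [16].

**Lemma A.1.** *Let $l\ge2$ and $0<s<l-1$. There are a ball $B^*$, a closed connected set $Z\supset\mathbb R^l\setminus B^*$, a point $b\in Z$, and a Lipschitz function $w$ vanishing outside $B^*$, such that $w(b)=1$ and $|\nabla w|\le c_4\operatorname{dist}(\cdot,Z)^s$ a.e. for some constant $c_4$.*

*Proof. Step 1: The set.* Let $m=2^l$ and $\lambda=m^{-1/(1+s)}$. Since $s<l-1$, we have $\lambda<1/2$. Let $Q=[-1,1]^l$, $b=(1,0,\dots,0)$, and $T_j(x)=x_j+\lambda x$, where $x_1,\dots,x_m$ are the points of $\{\pm\frac12\}^l$. The cubes $Q_j=T_j(Q)$ are disjoint and lie in $\operatorname{int}Q$. Put $G=Q\setminus\bigcup_j\operatorname{int}Q_j$. For a word $I=(i_1,\dots,i_k)$ of length $|I|=k\ge0$, write $T_I=T_{i_1}\circ\dots\circ T_{i_k}$.

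Choose disjoint polygonal arcs $\gamma_0,\dots,\gamma_m\subset G$, meeting $\partial G$ only at their endpoints, such that

- $\gamma_0$ joins $-b$ to $T_1(-b)$;
- $\gamma_j$ joins $T_j(b)$ to $T_{j+1}(-b)$ for $0<j<m$;
- $\gamma_m$ joins $T_m(b)$ to $b$.

They can be chosen in this order. For $l\ge3$, polygonal arcs do not disconnect a domain. For $l=2$, each arc before the last joins two different components of the complement of the remaining domain, and so leaves that domain connected.

Set $\Gamma_0=Q$ and $\Gamma_{k+1}=\bigcup_j\gamma_j\cup\bigcup_jT_j(\Gamma_k)$. These sets are compact, connected, and decreasing, and they contain $\pm b$. Their intersection $\Gamma$ is thus compact and connected. It satisfies $\Gamma=\bigcup_j\gamma_j\cup\bigcup_jT_j(\Gamma)$, and consequently
$$\Gamma\cap\partial Q=\{\pm b\},\qquad\Gamma\cap G=\bigcup_j\gamma_j,\qquad\Gamma\cap T_I(Q)=T_I(\Gamma).\tag{A.1}$$
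Let $B^*=\{|x|<l+1\}$ and
$$Z=\Gamma\cup\{-tb:t\ge1\}\cup(\mathbb R^l\setminus B^*).$$
This set is closed and connected, and $Z\cap Q=\Gamma$.

*Step 2: The function.* Let $\chi$ be smooth, equal to $1$ near $b$, and supported in $\{|x-b|<\frac12\}$. Prescribe
$$w_1=\begin{cases}\chi&\text{outside }\operatorname{int}Q,\\(j-1+\chi\circ T_j^{-1})/m&\text{on }Q_j,\\ j/m&\text{on }\{\operatorname{dist}(\cdot,\gamma_j)\le\delta_0\}.\end{cases}$$
For small $\delta_0>0$, these closed sets overlap only near the endpoints of the arcs, where the prescriptions are constant and agree. So $w_1$ is Lipschitz on their union, and it extends to a Lipschitz function on $\mathbb R^l$. Define
$$w=\chi+\sum_{k\ge0}m^{-k}\sum_{|I|=k}(w_1-\chi)\circ T_I^{-1}.$$
The terms with $|I|=k$ are supported in the disjoint cubes $T_I(Q)$, and $(m\lambda)^{-k}=\lambda^{ks}$. Hence the series converges in $W^{1,\infty}(\mathbb R^l)$.

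We have $w=\chi$ outside $\operatorname{int}Q$, so $w(b)=1$ and $w=0$ outside $B^*$. Moreover, $w=w_1$ on $G$, and $w=(j-1+w\circ T_j^{-1})/m$ on $Q_j$. By induction,
$$w=\text{const}+m^{-|I|}\,w_1\circ T_I^{-1}\quad\text{on }T_I(G).\tag{A.2}$$

*Step 3: The gradient bound.* Let
$$F=\Big\{x\in G:\operatorname{dist}\Big(x,\bigcup_j\gamma_j\Big)\ge\delta_0\Big\},\qquad F'=\operatorname{supp}\nabla\chi\setminus\operatorname{int}Q.$$
Since $m\lambda^l<1$, the sets $T_I(G)$ cover $Q$ up to a null set. By (A.2), $\nabla w=0$ a.e. outside $F'\cup\bigcup_IT_I(F)$, and
$$|\nabla w|\le|\nabla w_1|_{L^\infty}\lambda^{|I|s}\quad\text{a.e. on }T_I(F).$$

By (A.1) and compactness, there is $\delta_1>0$ such that
$$\operatorname{dist}(F\cup F',Z)\ge\delta_1,\qquad\operatorname{dist}(T_j(F),\Gamma\cup\partial Q)\ge\delta_1\quad\text{for all }j.$$
For $I=(I',j)$ we have $Z\cap T_{I'}(Q)=T_{I'}(\Gamma)$. Scaling the second inequality therefore gives $\operatorname{dist}(T_I(F),Z)\ge\delta_1\lambda^{|I|-1}$. The assertion follows with $c_4=|\nabla w_1|_{L^\infty}\delta_1^{-s}$. ∎
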